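# Cesàro Means of Least Squares Trigonometric Series in Several Variables, With an Application to Regression on Scattered Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $p$ be a measurable weight on the $d$-dimensional torus, bounded away from zero and infinity. Let $P_j$ be the projection in $L_2(p)$ onto the trigonometric polynomials of degree at most $j$ in each variable. We show that for $d=2$ the arithmetic means of the $P_j$ are bounded in the uniform norm, so that Fejér's theorem holds for every such weight. Both the dimension and the order of summation are critical. For $d=2$, each Cesàro method of order less than one fails for some weight. For $d\ge3$, each row-finite regular summation method fails for some weight.

The results are applied to regression with a periodic Hölder mean function and a design that approximates a density bounded above and below. In two dimensions, a simple average of nested least squares fits attains the optimal pointwise and uniform rates, although a single fit of prescribed degree need not. In $d\ge 3$ dimensions, the worst-case loss for prescribed averages, over all such design densities, is $d/2-1$ derivatives.

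Keywords: Nonparametric regression; Orthogonal expansions; Cesàro summability; Lebesgue constants; Rates of convergence

## 1. Introduction

Trigonometric regression estimators are usually computed by least squares, but they are easier to analyze when their coefficients come from quadrature. Eubank, Hart and Speckman (1987) studied the quadrature versions. They also considered Cesàro means, in part because of Fejér's theorem that these means converge uniformly for every continuous periodic function. For least squares they suggested that similar rates should hold, since a design density that is bounded above and below defines a norm equivalent to that of $L_2$.

Equivalence of norms controls the integrated squared bias, but it gives little information about the bias at a point. In this paper we ask whether Fejér's theorem holds for least squares under that assumption alone. The answer depends on the number of predictors.

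Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to have mass one. For $k\in\mathbb Z^d$ put $e_k(t)=e^{ik\cdot t}$ and $|k|=\max_l|k_l|$, and let $\mathcal T_j$ be the span of the $e_k$ with $|k|\le j$. A measurable function $p$ is a *weight of ratio at most* $K$ if $c\le p\le Kc$ for some $c>0$. Write $\|f\|_p^2=\int|f|^2p$, and let $P_j$ be the projection onto $\mathcal T_j$ in this norm. The Cesàro means are

$$P_\lambda^*=\lambda^{-1}\sum_{j=0}^{\lambda-1}P_j. \tag{1.1}$$

We assess a linear combination $Q$ of the $P_j$ through its Lebesgue constant

$$L(Q)=\sup\{\|Qf\|_\infty:\ \|f\|_\infty\le1\}. \tag{1.2}$$

The supremum is the same for continuous and for bounded measurable $f$.

For constant $p$, boundedness of $L(P^*_\lambda)$ is Fejér's theorem when $d=1$ and goes back to Marcinkiewicz (1939) when $d=2$. General weights in one variable are covered by the method of Freud (1952). Extensions of that method to algebraic polynomials in several variables require smoothness of the function being expanded (Xu 1995; Dunkl and Xu 2014, Chapter 9). Results for all continuous functions have mostly concerned special weights whose kernels have explicit formulas. On the two-dimensional sphere, delayed means of least squares polynomials were studied by Themistoclakis and Van Barel (2019), for separated nodes that support a positive quadrature rule.

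In the regression literature, the general bound for the Lebesgue constant of one trigonometric fit of degree $\lambda$ is $O(\lambda^{d/2})$ (Newey 1997; Belloni, Chernozhukov, Chetverikov and Kato 2015). Bounded constants under irregular densities are known for local bases, such as splines (Huang 2003) and wavelets (Chen and Christensen 2015).

In Section 2 we show that $L(P_\lambda^*)$ is bounded for $d=2$ and every weight of finite ratio. For $d\ge3$ it grows more slowly than $\lambda^{d/2-1}$. Section 3 shows that this exponent cannot be lowered over the class of all such weights, and that no other prescribed method of summation restores Fejér's theorem when $d\ge3$. Section 4 gives the corresponding rates for regression estimators computed from finitely many scattered observations. The proofs are collected in Section 5.

## 2. Cesàro Means of Least Squares Projections

Our main result requires no continuity, symmetry or product structure of the weight.

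**Theorem 1.** *Let $p$ be a weight of ratio at most $K$ on $\mathbb T^d$. There are constants $C=C(d,K)$ and $c_d>0$ such that, for all $\lambda\ge1$,*

$$L(P_\lambda^*)\le C\qquad\text{if } d\le2, \tag{2.1}$$

*and*

$$L(P_\lambda^*)\le C\lambda^{d/2-1-c_d/K}\qquad\text{if } d\ge3. \tag{2.2}$$

**Corollary.** *Let $d=2$ and let $p$ have finite ratio. Then $P^*_\lambda f\to f$ uniformly for every continuous $f$, and in $L_q$ for every $f\in L_q$, $1\le q<\infty$. The same holds for the Cesàro means of any order $\alpha\ge1$. These conclusions also hold for*

*i) trigonometric polynomials ordered by total degree $|k_1|+|k_2|$;*

*ii) algebraic polynomials on $[-1,1]^2$, ordered by coordinate degree or by total degree, under any weight lying between two positive multiples of $[(1-x_1^2)(1-x_2^2)]^{-1/2}$. Here $L_q$ refers to that weight.*

The role of the dimension can be explained as follows. The kernel of $P^*_\lambda$ at a fixed point has $L_2$ norm of order $\lambda^{d/2}$. Orthogonality of the differences $P_j-P_{j-1}$ supplies a factor $(\lambda r)^{-1}$ for the part of the kernel at distance $r$. The Cauchy–Schwarz inequality then bounds the $L_1$ norm of that part by $(\lambda r)^{d/2-1}$. These bounds are summable over dyadic $r$ when $d=1$, and just fail to be summable when $d=2$.

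We obtain a small additional power by moving the lower and upper frequency cutoffs separately. Lemma 1 of Section 5 shows that, on average, the two cutoffs interact only weakly. The outcome resembles the theory of elliptic systems with measurable coefficients. There a small gain in integrability (Meyers 1963) gives continuity in the plane, while unbounded solutions exist in three dimensions (De Giorgi 1968).

## 3. Limits of Summability

We now turn to arbitrary linear combinations of the projections. By a *summation method* we mean an array $(a_{\lambda j})$ with finitely many nonzero entries in each row such that, as $\lambda\to\infty$, $\sum_ja_{\lambda j}\to1$ and $a_{\lambda j}\to0$ for each $j$. Negative entries are allowed. Every row-finite regular method is included, in particular the Cesàro, Riesz and de la Vallée Poussin methods. A method *fails* for $p$ if $\sup_\lambda\|\sum_ja_{\lambda j}P_jf\|_\infty=\infty$ for some continuous $f$.

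**Theorem 2.** *Let $d\ge2$ and $\epsilon>0$. There is a $K=K(d,\epsilon)$ with the following property. For any infinite set $J$ of positive integers there are a weight $p$ of ratio at most $K$ and an infinite set $J'\subset J$ such that*

$$L\Big(\sum_la_lP_l\Big)\ge|a_j|\,j^{d/2-\epsilon} \tag{3.1}$$

*for every finitely supported sequence $(a_l)$ and every $j\in J'$. Consequently:*

*i) if $d=2$ and $0\le\alpha<1$, the Cesàro method of order $\alpha$ fails for some weight of finite ratio;*

*ii) if $d\ge3$, every summation method fails for some weight whose ratio is bounded by a constant depending only on $d$.*

Thus Fejér's theorem holds for all weights of finite ratio if and only if $d\le2$. Applying (3.1) to $P^*_{j+1}$ shows that $d/2-1$ in (2.2) cannot be replaced by a smaller number that is independent of $K$. Applying it to a single projection shows how much averaging accomplishes in the plane: $L(P_j)$ can be as large as $j^{1-\epsilon}$ infinitely often, while $L(P^*_\lambda)$ stays bounded.

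The weight in ii) is chosen after the method. We make no claim about methods whose coefficients are tailored to $p$.

## 4. An Application to Regression on Scattered Designs

Suppose that

$$y_i=\mu(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{4.1}$$

where $t_i\in\mathbb T^d$ and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. Let $m_j$ be the ordinary least squares fit from $\mathcal T_j$. We consider the delayed mean

$$\bar m_\lambda=\lambda^{-1}\sum_{j=\lambda}^{2\lambda-1}m_j. \tag{4.2}$$

This estimator requires no knowledge of the design density. It also reproduces $\mathcal T_\lambda$, and so avoids the saturation of ordinary Cesàro means noted by Eubank, Hart and Speckman (1987).

Call the design *$(K,\delta)$-regular* if there are a probability density $p$ of ratio at most $K$ and a measurable partition $C_1,\dots,C_n$ of $\mathbb T^d$ such that

$$\int_{C_i}p=1/n\quad\text{and}\quad |t-t_i|\le\delta\ \text{ for } t\in C_i. \tag{4.3}$$

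Distance here is the largest coordinate distance on the torus.

Designs formed from the quantiles of a univariate density of finite ratio, and products of such designs with equally many nodes per coordinate, satisfy (4.3) with $\delta=O(n^{-1/d})$. A random sample from a density of ratio at most $K$ is, with probability tending to one, $(3K,\delta)$-regular with $\delta=O((\log n/n)^{1/d})$. To see this, divide the torus into equal cubes whose volume is a large multiple of $\log n/n$. By Chernoff's bound all cube counts lie between one half and three halves of their expectations, and we may take $p$ in (4.3) to be the histogram. For random designs the results below are conditional on the design.

For $s>0$, let $l$ be the largest integer less than $s$. Let $\mathcal H^s$ consist of the real functions on $\mathbb T^d$ whose derivatives of order at most $l$ are bounded by one, and whose derivatives of order $l$ are Hölder continuous with exponent $s-l$ and constant one. Define

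$$R_s(\hat\mu)=\sup_{\mu\in\mathcal H^s}\ \sup_{t}\ E(\hat\mu(t)-\mu(t))^2,\qquad \kappa=\max(0,\,d/2-1).$$

**Theorem 3.** *There is a $c=c(d,K)>0$ such that, if the design is $(K,\delta)$-regular and $\lambda\delta\le c$, the fits in (4.2) are unique and*

$$R_s(\bar m_\lambda)\le C\big(\lambda^{-2(s-\kappa)}+\sigma^2\lambda^d/n\big), \tag{4.4}$$

*where $C=C(d,K,s)$. If in addition the errors are independent and normal, then*

$$\sup_{\mu\in\mathcal H^s}E\|\bar m_\lambda-\mu\|_\infty^2\le C\big(\lambda^{-2(s-\kappa)}+\sigma^2\lambda^d\log(2\lambda)/n\big). \tag{4.5}$$

Suppose that $\delta=O((\log n/n)^{1/d})$ and $s>\kappa$. The values of $\lambda$ that balance the terms in (4.4) and (4.5) then satisfy $\lambda\delta\to0$. For $d\le2$ we obtain the rates $n^{-2s/(2s+d)}$ and $(\log n/n)^{2s/(2s+d)}$ for every $s>0$. These are the optimal rates of Stone (1980, 1982), with no additional logarithm. For $d\ge3$ the same formulas hold with $s-\kappa$ in place of $s$. The next theorem shows that this loss is real.

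**Theorem 4.** *Let $d\ge2$, $s>0$ and $r>\max(0,\,s-d/2+1)$. There are constants $K$ and $c>0$ for which the following holds whenever $n=M^d$ and the integer $M$ is sufficiently large. For any real numbers $a_j$, $0\le j\le(M-1)/2$, there is a $(K,2\pi K/M)$-regular design on which all the corresponding fits are unique and*

$$R_s\Big(\sum_ja_jm_j\Big)\ge c\,n^{-2r/(2r+d)}. \tag{4.6}$$

*If the combination is restricted to be a single fit $m_j$, the conclusion holds for every $r>\max(0,\,s-d/2)$.*

The coefficients in Theorem 4 may depend on $n$, $s$ and $K$, but not on the design points or the responses. In this sense, and in the worst case over designs of finite ratio, one fit loses $d/2$ derivatives and the best average of fits loses $d/2-1$. Averaging therefore removes the entire loss with two predictors, and only part of it with three or more.

## 5. Proofs of Theorems

Positive constants $c$ and $C$ may change from line to line. They depend only on fixed parameters such as $d$, $K$ and $s$. The classical inequalities of Bernstein, Jackson, M. Riesz and Hausdorff–Young can be found in Zygmund (1959).

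Theorem 1 rests on three lemmas. For the first, let $H=\ell_2(\mathbb Z^d)$. For a finitely supported $X:\mathbb Z^2\to H$ put

$$\hat X(\theta,\phi)=\sum_{a,b}X(a,b)e^{i(a\theta+b\phi)},\qquad -\pi<\theta,\phi<\pi.$$

Given $\eta>0$, let $\gamma=(1+\eta)/2$ and let $\omega(\theta)=(1-e^{i\theta})^\gamma$, with the principal branch. Set $\Omega(\theta,\phi)=\omega(\theta)\omega(\phi)$ and

$$[X]^2=\iint|\Omega|\,\|\hat X\|_H^2 .$$

The use of an analytic multiplier with restricted argument is borrowed from Helson and Szegő (1960).

**Lemma 1.** *Let $A$ be a self-adjoint operator on $H$ with $I\le A\le KI$, and let $0<\eta\le1/(2000K)$. Let $X$ and $S$ be finitely supported and put $Y=AX-S$. Suppose that for each $k$ there is a quadrant $Q_k=\{(a,b):a\ge a_k,\ b\ge b_k\}$ such that the coordinate $X_k$ vanishes off $Q_k$ and the coordinate $Y_k$ vanishes on $Q_k$. Then $[X]\le C[S]$, where $C$ depends only on $K$.*

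**Proof.** The Fourier series of $\omega$ converges absolutely and contains only nonnegative frequencies. The argument of $\omega(\theta)$ lies in $(-\gamma\pi/2,0)$ for $\theta>0$ and in $(0,\gamma\pi/2)$ for $\theta<0$. Also, $\cos(\gamma\pi/2)\ge1/2$.

Put $\mathcal E=\langle\hat X,A\hat X\rangle\ge0$. Let $N_+$ and $N_-$ be the integrals of $|\Omega|\mathcal E$ over $\{\theta\phi>0\}$ and $\{\theta\phi<0\}$, and let $N=N_++N_-$. Since $I\le A$ and $A^2\le KA$,

$$[X]\le\sqrt N,\qquad [Y]\le\sqrt{KN}+[S]. \tag{5.1}$$

We first bound $N_-$. The function $\Omega\hat X_k$ is the transform of a sequence supported in $Q_k$, so it is orthogonal to $\hat Y_k$. Hence

$$\iint\Omega\,\mathcal E=\iint\Omega\,\langle\hat X,\hat S\rangle .$$

On $\{\theta\phi<0\}$ we have $\operatorname{Re}\Omega\ge|\Omega|/2$. On $\{\theta\phi>0\}$ we have $\operatorname{Re}\Omega\ge|\Omega|\cos\gamma\pi\ge-\pi\eta|\Omega|/2$. Taking real parts gives

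$$N_-\le\pi\eta N+2\sqrt N\,[S]. \tag{5.2}$$

To bound $N_+$, write $Y=Y'+Y''$, where $Y'_k$ is the restriction of $Y_k$ to $\{a<a_k\}$. Since $Y_k$ vanishes on $Q_k$, the remainder $Y_k''$ is supported in $\{b<b_k\}$.

This splitting is bounded. Indeed, let $g$ be a finitely supported sequence on $\mathbb Z$ and let $g_+$ be its restriction to $\{a\ge a_k\}$. Then $\omega\hat g_+$ is orthogonal to $\hat g-\hat g_+$, and therefore

$$\tfrac12\int|\omega||\hat g_+|^2\le\operatorname{Re}\int\omega\,\hat g_+\overline{\hat g}\le\Big(\int|\omega||\hat g_+|^2\int|\omega||\hat g|^2\Big)^{1/2}.$$

Applying this for each $k$ and $\phi$ gives $[Y'']\le2[Y]$, so that $[Y']+[Y'']\le5[Y]$.

The support conditions now yield two separate identities:

$$\int\omega(\theta)\langle\hat X,\hat Y'\rangle\,d\theta=0\ \text{ for each }\phi,\qquad \int\omega(\phi)\langle\hat X,\hat Y''\rangle\,d\phi=0\ \text{ for each }\theta .$$

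Since $\mathcal E=\langle\hat X,\hat Y'+\hat Y''+\hat S\rangle$, it follows that

$$\iint_{\theta>0,\,\phi>0}\Omega\,\mathcal E=-\iint_{\theta<0,\,\phi>0}\Omega\langle\hat X,\hat Y'\rangle-\iint_{\theta>0,\,\phi<0}\Omega\langle\hat X,\hat Y''\rangle+\iint_{\theta>0,\,\phi>0}\Omega\langle\hat X,\hat S\rangle .$$

On the region at the left, the argument of $\Omega$ is within $\gamma\pi/2$ of $-\gamma\pi/2$. The left side therefore has modulus at least half the integral of $|\Omega|\mathcal E$ over that region. The same reasoning applies with all the inequalities defining the regions reversed. Adding the two results and using the Cauchy–Schwarz inequality, we find

$$\tfrac12N_+\le5\sqrt{N_-}\,[Y]+\sqrt N\,[S].$$

By (5.1) and $N_-\le N$, this gives $N\le11\sqrt{KNN_-}+12\sqrt N[S]$. Hence $N\le242KN_-+288[S]^2$. Inserting (5.2),

$$N\le242\pi K\eta N+484K\sqrt N\,[S]+288[S]^2 .$$

Here $N$ is finite and $242\pi K\eta<1/2$. Thus $N\le C[S]^2$, and the lemma follows from (5.1). ∎

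For the next two lemmas, rescale $p$ so that $1\le p\le K$. For integers $a$ and $b$ let

$$B(a,b)=\{k\in\mathbb Z^d:-a\le k_l\le b,\ l=1,\dots,d\}.$$

Let $F(a,b)$ be the polynomial with frequencies in $B(a,b)$ such that

$$\int q\,\overline{F(a,b)}\,p=q(0) \tag{5.3}$$

for every polynomial $q$ with frequencies in $B(a,b)$. It is zero when the box is empty. With $v=(1,\dots,1)$ we have $B(a-l,b+l)=B(a,b)+lv$, and so

$$F(a-l,b+l)=e_{lv}F(a,b),\qquad l\in\mathbb Z. \tag{5.4}$$

Put $F_j=F(j,j)$, and let $\mathcal T_j=\{0\}$ for $j<0$. For $j\ge0$ the function $F_j$ is real, $P_jf(0)=\int fF_jp$, and

$$\|F_j\|_p^2=\sup_{0\ne q\in\mathcal T_j}|q(0)|^2/\|q\|_p^2\le(2j+1)^d. \tag{5.5}$$

For an integer $h\ge1$ define the mixed difference

$$\Delta F(a,b)=F(a+h,b+h)-F(a+h,b-h)-F(a-h,b+h)+F(a-h,b-h),$$

and write $\Delta_j=\Delta F(j,j)$.

**Lemma 2.** *If $0<\eta\le1/(2000K)$ and $1\le h\le\lambda$, then*

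$$\sum_{j=0}^{\lambda-1}\|\Delta_j\|_p^2\le C\lambda^{d+1}(h/\lambda)^{1+\eta}.$$

**Proof.** Identify $L_2(\mathbb T^d)$ with $H$ through Fourier coefficients, and let $A$ be multiplication by $p$. Let $\psi$ equal one on $[-3\lambda,3\lambda]$, vanish outside $[-4\lambda,4\lambda]$ and be linear in between. Let $D_j=\sum_{|k|\le j}e_k$, and take

$$X(a,b)=\psi(a)\psi(b)F(a,b),\qquad S(a,b)=\psi(a)\psi(b)D_{4\lambda}.$$

The set of $(a,b)$ for which $k\in B(a,b)$ is the quadrant $Q_k$ with $a_k=\max_l(-k_l)$ and $b_k=\max_lk_l$. Clearly $X_k$ vanishes off $Q_k$. On $Q_k$, the $k$th Fourier coefficient of $pF(a,b)$ equals one by (5.3). If also $\psi(a)\psi(b)\ne0$, then $|k|\le4\lambda$, and the $k$th coefficient of $D_{4\lambda}$ equals one as well. Hence $Y_k$ vanishes on $Q_k$, and Lemma 1 applies.

By Hölder's inequality and Parseval's relation,

$$\int|\omega||\hat\psi|^2\le\Big(\sum_a\psi(a)^2\Big)^{1-\gamma/2}\Big(\sum_a(\psi(a+1)-\psi(a))^2\Big)^{\gamma/2}\le C\lambda^{1-\gamma}.$$

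Therefore $[X]^2\le C[S]^2\le C\lambda^{d+1-\eta}$.

The operator $\Delta$ multiplies $\hat X$ by $-4\sin h\theta\sin h\phi$, and $\sin^2h\theta\le Ch^\gamma|\omega(\theta)|$. Consequently

$$\sum_{a,b}\|\Delta X(a,b)\|_p^2\le Ch^{1+\eta}[X]^2\le C\lambda^{d+2}(h/\lambda)^{1+\eta}.$$

The points $(j-l,j+l)$ with $0\le j,l<\lambda$ are distinct. At each of them $\Delta X=\Delta F$, and by (5.4) this has the same norm as $\Delta_j$. So each $\|\Delta_j\|_p^2$ is counted $\lambda$ times in the last sum, and the lemma follows. ∎

The next proof starts from an argument of Nazarov, reported in Denisov (2018, Theorem 2.1).

**Lemma 3.** *There is a $c'_d>0$ such that, if $0<\eta\le c_d'/K$, $1\le h\le\lambda$ and $-h\le j<\lambda$, then*

$$\|F_{j+h}-F_j\|_p^2\le C\lambda^d(h/\lambda)^\eta .$$

**Proof.** Let $\Pi_l$ be the unweighted projection onto $\mathcal T_l$. Its norm is one on $L_2$, and by M. Riesz's theorem its norm on $L_{3/2}$ is bounded uniformly in $l$. By interpolation, its norm on $L_q$ is at most $1+1/(2K)$ when $q=2-c/K$ and $c=c(d)\le 1/2$ is small enough.

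Equation (5.3) says that $\Pi_l(pF_l)=D_l$, or equivalently

$$F_l=\Pi_l\big((1-p/K)F_l\big)+D_l/K .$$

Since $0\le1-p/K\le1-1/K$, we obtain $\|F_l\|_{L_q}\le2\|D_l\|_{L_q}\le C(l+1)^{d/q'}$, where $q'$ is the conjugate exponent. By the Hausdorff–Young inequality, the Fourier coefficients of $F_{j+h}$ have $\ell_{q'}$ norm at most $C\lambda^{d/q'}$.

Now $F_j=P_jF_{j+h}$, so $\|F_{j+h}-F_j\|_p\le\|F_{j+h}-\Pi_jF_{j+h}\|_p$. The last polynomial involves at most $Ch\lambda^{d-1}$ frequencies. By Hölder's inequality its squared norm is at most

$$C(h\lambda^{d-1})^{1-2/q'}\lambda^{2d/q'}=C\lambda^d(h/\lambda)^{1-2/q'}.$$

Finally, $1-2/q'=(2-q)/q\ge c/(2K)$. ∎

**Proof of Theorem 1.** Take $\eta=\min(c_d',1/2000)/K$. Translation of $p$ preserves its ratio, so it suffices to bound $\int|G|$, where $G=\lambda^{-1}\sum_{j=0}^{\lambda-1}F_j$.

Let $1\le h\le\lambda$. By (5.4), $\Delta_j=F_{j+h}+F_{j-h}-2\cos(hv\cdot t)F_j$. With $U_j=F_{j+h}-F_j$, this reads

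$$2(1-\cos(hv\cdot t))F_j=\Delta_j-(U_j-U_{j-h}).$$

Summing over $j$ gives

$$2\lambda(1-\cos(hv\cdot t))G=\sum_{j=0}^{\lambda-1}\Delta_j-\sum_{j=\lambda-h}^{\lambda-1}U_j+\sum_{j=-h}^{-1}U_j. \tag{5.6}$$

Each of the four boxes that enter $\Delta_j$ contains $B(j-h,j-h)$ and is contained in $B(j+h,j+h)$. Thus $\Delta_j$ lies in $\mathcal T_{j+h}$ and, by (5.3), is orthogonal to $\mathcal T_{j-h}$ in $L_2(p)$. The $\Delta_j$ with $j$ in one residue class modulo $2h$ are therefore mutually orthogonal. By Lemma 2,

$$\Big\|\sum_{j=0}^{\lambda-1}\Delta_j\Big\|_p^2\le2h\sum_{j=0}^{\lambda-1}\|\Delta_j\|_p^2\le C\lambda^{d+2}(h/\lambda)^{2+\eta}.$$

By Lemma 3, each of the other two sums in (5.6) has squared norm at most $Ch^2\lambda^d(h/\lambda)^\eta$, which is of the same order. Hence

$$\int(1-\cos(hv\cdot t))^2\,G(t)^2\,dt\le C\lambda^d(h/\lambda)^{2+\eta}. \tag{5.7}$$

Reflecting coordinates shows that (5.7) holds for every $v\in\{-1,1\}^d$.

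Let $\rho(t)$ be the maximum, over these $v$, of the distance from $v\cdot t$ to $2\pi\mathbb Z$. We may choose $d$ linearly independent vectors $v$, and the corresponding map of the torus to itself preserves Lebesgue measure. So $\{\rho\le\pi/h\}$ has measure at most $h^{-d}$.

At each point of $E_h=\{\pi/(2h)<\rho\le\pi/h\}$, some $v$ satisfies $1-\cos(hv\cdot t)\ge1$. From (5.7) and the Cauchy–Schwarz inequality,

$$\int_{E_h}|G|\le Ch^{-d/2}\lambda^{d/2}(h/\lambda)^{1+\eta/2}=C(\lambda/h)^{d/2-1-\eta/2}.$$

Let $h$ run through the powers of two with $1\le h\le\lambda$. The sets $E_h$ then cover the torus apart from a subset of $\{\rho\le\pi/\lambda\}$, on which $\int|G|\le C$ by (5.5). Summing the geometric series proves (2.1) and (2.2), with $c_d/K=\eta/2$. ∎

**Proof of the Corollary.** The kernel of $P_\lambda^*$ is symmetric, so (2.1) also bounds its norm on $L_1(p)$, and by interpolation on every $L_q(p)$. Convergence holds for trigonometric polynomials and extends by density. Summability of order one implies summability of every higher order, in any normed space.

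If the weight, the function and the approximating space are invariant under a measure preserving symmetry, then so is the projection. For i), substitute $t=(u_1+u_2,u_1-u_2)$. Since $|k_1|+|k_2|=\max|k_1\pm k_2|$, the polynomials of total degree at most $j$ become exactly those elements of $\mathcal T_j$ that are invariant under translation by $(\pi,\pi)$. So i) follows from the first assertion. For ii), substitute $x_l=\cos t_l$ and use invariance under sign changes of the $t_l$. ∎

Theorem 2 requires two further lemmas and a published result. For a weight $u$ on $\mathbb T$, let $\Phi_N^u$ be the monic orthogonal polynomial of degree $N$ in $z=e^{it}$. Its squared norm lies between $\inf u$ and $\sup u$. Szegő's recursion gives $|\Phi^u_{N+1}|\le2|\Phi^u_N|$ on the circle (Simon 2005).

Denisov (2018, Theorem 3.1) proved that there is an absolute constant $C_0$ such that, for $K_0>2$ and all large $N$,

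$$\sup_{1\le u\le K_0}\|\Phi_N^u\|_\infty>c(K_0)\,N^{1/2-C_0K_0^{-1/4}}.$$

Hence, given $\epsilon>0$, there are $K_0$ and $j_0$ such that for each $j\ge j_0$ some weight $u_j$ satisfies

$$1\le u_j\le K_0,\qquad\|\Phi_{2j+1}^{u_j}\|_\infty\ge j^{1/2-\epsilon/(2d)}. \tag{5.8}$$

**Lemma 4.** *Let $d\ge2$ and $p(t)=u(t_1)\cdots u(t_d)$. Fix $\xi\in\mathbb T$ and $j\ge1$, and put $x=(\xi,\dots,\xi)$. Define*

$$g_1(t)=e^{ijt}/u(t),\qquad g_2(t)=e^{i(j+1)t}-e^{i(j+1)\xi},$$

*and $g(t)=g_1(t_1)g_2(t_2)\cdots g_2(t_d)$. Then $g(x)=0$, $P_lg(x)=0$ for all $l\ne j$, and*

$$|P_jg(x)|\ge|\Phi^u_{2j+1}(e^{i\xi})|^d/(2\sup u).$$

**Proof.** The projection is a tensor product of univariate projections, which we also denote by $P_l$.

The weighted inner product of $g_1$ with $e_k$ is one if $k=j$ and zero otherwise. So $P_lg_1=0$ for $l<j$, and

$$P_jg_1(t)=e^{-ijt}\Phi^u_{2j}(e^{it})/\|\Phi^u_{2j}\|_u^2 .$$

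For $l>j$ we have $P_lg_2(\xi)=g_2(\xi)=0$. For $l=j$ we have $g_2(t)-P_jg_2(t)=e^{-ijt}\Phi^u_{2j+1}(e^{it})$. Evaluating at $\xi$ and multiplying gives the result. ∎

The following is a form of the localization principle of Aptekarev, Denisov and Tulyakov (2016).

**Lemma 5.** *Suppose that $1\le u,\tilde u\le K_0$ and that $u=\tilde u$ on $[\xi-\ell,\xi+\ell]$, where $0<\ell\le1$. Then $|\Phi_N^{\tilde u}(e^{i\xi})|\le C(K_0)\,\ell^{-1}|\Phi_N^u(e^{i\xi})|$.*

**Proof.** Let $\Gamma$ be the reproducing kernel at $e^{i\xi}$, under the weight $u$, for polynomials in $z$ of degree less than $N$. By orthogonality,

$$(\Phi_N^{\tilde u}-\Phi_N^u)(e^{i\xi})=\int\Phi^{\tilde u}_N\,\overline\Gamma\,u=\int\Phi_N^{\tilde u}\,\overline\Gamma\,(u-\tilde u).$$

The Christoffel–Darboux formula gives $|\Gamma(z)|\le2|\Phi^u_N(z)||\Phi^u_N(e^{i\xi})|/|z-e^{i\xi}|$ on the circle. The last integrand vanishes within distance $\ell$ of $\xi$, so the Cauchy–Schwarz inequality completes the proof. ∎

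**Proof of Theorem 2.** Choose disjoint arcs with centers $\xi_\nu$ and half-lengths $\ell_\nu\le1$, $\nu=1,2,\dots$. Choose an increasing sequence $j_\nu\ge j_0$ in $J$. Rotate the weight $u_{j_\nu}$ of (5.8) so that the maximum there occurs at $\xi_\nu$. Let $u$ equal this rotated weight on the $\nu$th arc, and let $u=1$ off the arcs. Take $p=u\otimes\cdots\otimes u$ and $K=K_0^d$.

The function $g$ of Lemma 4 is bounded by $2^{d-1}$. Lemmas 4 and 5 therefore give

$$L\Big(\sum_la_lP_l\Big)\ge c\,|a_{j_\nu}|\,\ell_\nu^d\,j_\nu^{d/2-\epsilon/2},$$

where $c$ depends only on $d$ and $K_0$. If the $j_\nu$ are chosen so that $c\,\ell_\nu^dj_\nu^{\epsilon/2}\ge1$, this is (3.1).

By the uniform boundedness principle, a method fails whenever its Lebesgue constants are unbounded. In the $j$th Cesàro mean of order $\alpha$, the coefficient of $P_j$ is $\binom{j+\alpha}{j}^{-1}\ge cj^{-\alpha}$. Taking $\epsilon<1-\alpha$ proves i).

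For ii), take $\epsilon=1/4$. Then $\max_j|a_{\lambda j}|j^{d/2-1/4}\to\infty$. Otherwise dominated convergence would give $\sum_ja_{\lambda j}\to0$ along a subsequence, because $d/2-1/4>1$. The maximizing indices tend to infinity, since $a_{\lambda j}\to0$ for each fixed $j$. Now apply (3.1) with $J$ the set of these indices. ∎

To prove Theorem 3, we show that the design has exactly the same trigonometric moments as a weight of finite ratio.

**Lemma 6.** *There is a $c=c(d,K)>0$ with the following property. If the design is $(K,\delta)$-regular and $\Lambda\delta\le c$ for a positive integer $\Lambda$, then there is a weight $w$ with $1/(2K)\le w\le2K$ such that, for all $q\in\mathcal T_\Lambda$,*

$$n^{-1}\sum_iq(t_i)=\int qw\qquad\text{and}\qquad n^{-1}\sum_i|q(t_i)|\le C\int|q| .$$

**Proof.** The density in (4.3) satisfies $1/K\le p\le K$. For $q\in\mathcal T_{2\Lambda}$, Taylor's series and Bernstein's inequality in $L_1$ give

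$$\sum_i\int_{C_i}|q(t_i)-q(t)|\,p(t)\,dt\le K\sum_{\beta\ne0}\frac{\delta^{\beta_1+\cdots+\beta_d}}{\beta!}\int|\partial^\beta q|\le K(e^{2d\Lambda\delta}-1)\int|q|. \tag{5.9}$$

This proves the second assertion.

Let $V\in\mathcal T_{2\Lambda}$ be the product de la Vallée Poussin kernel. Its Fourier coefficients equal one for $|k|\le\Lambda$, and $\int|V|\le3^d$. Let $\nu_n$ be the empirical measure of the design, and set $w=p+V*(\nu_n-p)$. Then $w$ and $\nu_n$ have the same coefficients for $|k|\le\Lambda$. Applying (5.9) to translates of $V$ gives $\|w-p\|_\infty\le1/(2K)$ when $c$ is small. ∎

**Proof of Theorem 3.** Apply Lemma 6 with $\Lambda=4\lambda$. On $\mathcal T_{2\lambda}$ the empirical inner product coincides with that of $L_2(w)$. The fits are therefore unique, and

$$\bar m_\lambda(x)=n^{-1}\sum_iy_iW_x(t_i),$$

where $W_x\in\mathcal T_{2\lambda}$ is the kernel at $x$ of the operator $2P^*_{2\lambda}-P_\lambda^*$ for the weight $w$. Theorem 1, Lemma 6 and (5.5) give

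$$n^{-1}\sum_i|W_x(t_i)|\le C\lambda^\kappa,\qquad\operatorname{var}\bar m_\lambda(x)=\sigma^2n^{-1}\|W_x\|_w^2\le C\sigma^2\lambda^d/n .$$

The estimator reproduces $\mathcal T_\lambda$, and by Jackson's theorem each $\mu\in\mathcal H^s$ is within $C\lambda^{-s}$ of $\mathcal T_\lambda$ in the uniform norm. So the bias is at most $C\lambda^{\kappa-s}$ everywhere, and (4.4) follows.

By Bernstein's inequality, the uniform norm of $\bar m_\lambda-E\bar m_\lambda$ is at most twice its maximum modulus over a grid of $C\lambda^d$ points. The usual bound for the maximum of finitely many normal variables now gives (4.5). ∎

The last lemma transfers Lemma 4 to a finite design.

**Lemma 7.** *Fix $d\ge2$, $s>0$, $\epsilon>0$ and $0<\beta<1$. There are $K$, $j_0$ and $c>0$ such that the following holds for all large $M$, with $n=M^d$, and all $j_0\le j\le M^\beta$. There exist a $(K,2\pi K/M)$-regular product design with $M$ distinct nodes per coordinate, a point $x$ and a function $g$ such that*

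*i) $g(x)=0$, and the real and imaginary parts of $cj^{-s}g$ belong to $\mathcal H^s$;*

*ii) the least squares fits $g^{[l]}\in\mathcal T_l$ to the values of $g$, for $2l+1\le M$, satisfy $|g^{[j]}(x)|\ge cj^{d/2-\epsilon}$ and $|g^{[l]}(x)|\le n^{-3}$ for $l\ne j$.*

**Proof.** Normalize the weight $u_j$ of (5.8) to have integral one, so that $1/K_0\le u_j\le K_0$. We first replace it by a polynomial. Let $V$ be the univariate kernel of Lemma 6 with $\Lambda=2j+1$, and let $\mathcal J$ be a nonnegative Jackson kernel of degree about $Rj$. Put

$$u=\mathcal J*u_j+V*(u_j-\mathcal J*u_j).$$

By the inequalities of Jackson and Bernstein, the second term is bounded by $C\|(V*u_j)'\|_\infty/(Rj)\le CK_0/R$. For a large fixed $R$, then, $u$ is a trigonometric polynomial of degree at most $Cj$ with $1/(2K_0)\le u\le2K_0$. It has the same Fourier coefficients as $u_j$ up to order $2j+1$, and hence the same $\Phi_{2j+1}$.

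Take $x$ and $g$ from Lemma 4 for this $u$, with $\xi$ a point at which $|\Phi^u_{2j+1}|$ is maximal. By Bernstein's inequality there is a $c_1>0$ such that $\operatorname{Re}u\ge1/(4K_0)$ in the strip $|\operatorname{Im}t|\le c_1/j$. In this strip $u$, $g_1$ and $g_2$ are analytic and bounded by $C$. Cauchy's estimates bound the derivatives of $g$ of order $l$ by $C_lj^l$, which proves i).

Let $U(t)$ be the antiderivative of $u$ with $U(0)=0$, so that $U(t+2\pi)=U(t)+2\pi$. In each coordinate use the nodes $\tau_l=U^{-1}(2\pi l/M)$, $l=0,\dots,M-1$. The product design is regular as stated, with $K=(4K_0^2)^d$.

If $q$ is periodic, analytic and bounded by $C$ in the strip, Poisson summation and a change of variable give

$$M^{-1}\sum_lq(\tau_l)=\sum_{\nu\in\mathbb Z}\int q\,u\,e^{i\nu MU}.$$

For $\nu\ne0$, move the contour to $\operatorname{Im}t=\pm c_1/j$, according to the sign of $\nu$. On that line $\pm\operatorname{Im}U\ge c_1/(4K_0j)$. The terms with $\nu\ne0$ therefore total $O(e^{-cM/j})$, which is smaller than every power of $n^{-1}$.

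Apply this to $q=e_k$ with $|k|\le2j$, and to $q=g_1e_k$ and $q=g_2e_k$ with $|k|\le j$. For $l\le j$, the univariate normal equations for the nodes differ from those for the weight $u$ by less than every power of $n^{-1}$. The latter equations have uniformly bounded inverses and solutions. Since fits on a product design factor, $g^{[l]}(x)-P_lg(x)$ is also smaller than every power of $n^{-1}$, uniformly in $l\le j$.

For $l>j$ the fit reproduces $g_2$, so $g^{[l]}(x)=0$ exactly. Assertion ii) now follows from Lemma 4 and (5.8). ∎

**Proof of Theorem 4.** Put $\epsilon=r-s+d/2-1>0$, $\beta=d/(2r+d)$ and $\lambda=\lfloor M^\beta\rfloor=\lfloor n^{1/(2r+d)}\rfloor$. Set $a_j=0$ for $j>(M-1)/2$, and let $A_j=\sum_{l\ge j}a_l$. Let $b^2$ be the largest value of $R_s(\sum a_jm_j)$ over the uniform grid and the designs of Lemma 7. We suppose that $b\le c_0\lambda^{-r}$ and derive a contradiction when $c_0$ is a small enough constant and $M$ is large.

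On the uniform grid, the estimator multiplies the $k$th empirical Fourier coefficient by $A_{|k|}$. Its variance therefore gives

$$\sigma^2n^{-1}\sum_kA_{|k|}^2\le b^2. \tag{5.10}$$

In particular $|a_j|\le C\sqrt n$ for all $j$. Its bias for a small fixed multiple of $\cos j_0t_1$ gives $|A_{j_0}-1|\le Cb$, so that $A_{j_0}\to1$.

Now let $j_0\le j\le\lambda$, and use the design of Lemma 7. Part i) of that lemma gives $|\sum_la_lg^{[l]}(x)|\le Cbj^s$. By part ii), the terms with $l\ne j$ total at most $C/n$. Hence

$$|a_j|\le C(b+n^{-1})\,j^{s-d/2+\epsilon}. \tag{5.11}$$

The exponent equals $r-1$. Summing over $j$ shows that, uniformly for $j_0\le j\le\lambda$,

$$|A_j-A_{j_0}|\le C(b+n^{-1})\lambda^r\le Cc_0+o(1).$$

For small $c_0$, then, $A_j\ge1/2$ throughout this range. By (5.10), $b^2\ge c\lambda^d/n\ge c'\lambda^{-2r}$, where $c'$ does not depend on $c_0$. This contradicts the supposition when $c_0^2<c'$, and (4.6) is proved.

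For a single fit $m_j$, take instead $\epsilon=r-s+d/2>0$, so that the exponent in (5.11) is $r$. Since $A_{j_0}\to1$, we must have $j\ge j_0$. If $j\le\lambda$, then (5.11) gives $1\le Cc_0+o(1)$, which is impossible. Thus $j>\lambda$, and (5.10) yields the same contradiction as before. ∎
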